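\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Asymptotic Sufficiency of Sample Moments]{Asymptotic Sufficiency of Sample Moments\\ for Generalized Laplace Distributions with Large Shape\\ and Other Long Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Moment estimators for variance-gamma (generalized Laplace) distributions are inaccurate when the shape parameter is large. We ask whether any other method could do better. Let each of $N$ observations be a sum of $n$ independent errors with unknown laws, which satisfy a uniform exponential moment bound and a uniform Doeblin condition. If $n,N\to\infty$ and $\ln N=o(n)$, then the first $k$ sample moments become asymptotically sufficient at the sharp threshold $k-1=\ln N/\ln(n/\ln N)$, and the sample is equivalent in Le Cam's sense to a Gaussian observation of its cumulants. For $\ln N\le n^{1/4}$, we characterize the submodels in which a fixed number of moments is sufficient. In this range, four moments suffice for the whole variance-gamma family with shape at least $n$. In the same range, with $N\ge n$, the minimax Wasserstein rate for the canonical measure of a L\'evy process with bounded jumps, observed with time step $n$, is $\ln n/\ln N$.

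\vspace{3mm}

\noindent{\bf Keywords:} Variance-gamma distribution; method of moments; asymptotic sufficiency; asymptotic equivalence; L\'evy process
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Generalized Laplace distributions and other long sums}
The {\it variance-gamma} (VG), or {\it generalized asymmetric Laplace}, distribution has characteristic function
\begin{equation}\label{eq:VG}
\E[e^{i\omega X}]=e^{im\omega}(1-i\omega/\lambda_+)^{-a}(1+i\omega/\lambda_-)^{-a},\qquad m\in\R,\quad a,\lambda_+,\lambda_->0.
\end{equation}
It is symmetric if $\lambda_+=\lambda_-$; see \cite{Review} for a survey. The shape $a$ is the time parameter of a L\'evy process. A large shape therefore means that each observation is a sum of many independent terms, as when returns are aggregated over long periods. Increments of other L\'evy processes over long steps, and measurements made up of many small errors, have the same structure.

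\subsection{Method of moments estimation}
Fischer, Gaunt and Sarantsev \cite{FGS} examined method of moments estimation (MME) for the symmetric VG family across its parameter range. They found that the classic estimator of $a$, based on kurtosis, deteriorates as $a$ grows. They proposed a modified MME, based on the first absolute moment. It did much better in their simulations, but it too became unreliable for larger $a$. They also suggested that, since the distribution is then nearly normal, the gap between MME and maximum likelihood may matter less than it appears to.

This raises a basic question. When the observations are long sums, how much information is lost by keeping only a few sample moments? Fisher \cite{Fisher} computed that, among Pearson curves, MME is highly efficient only near the normal curve. We look for an answer which does not depend on a parametric model.

\subsection{Related work}
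Duval and Hoffmann \cite{DH} proved that the sample variance is efficient at long time steps in a one-parameter compound Poisson model. Duval \cite{Duval} showed that compound Poisson processes with enough matching moments become indistinguishable when the step grows like a power of the time horizon. Duval and Kappus \cite{DK} estimated the jump density consistently for steps which grow logarithmically. Carpentier, Duval and Mariucci \cite{CDM} bounded the total variation distance between a sample of small-jump increments and a Gaussian sample in terms of cumulants.

For a signal observed in additive Gaussian noise, moments are known to govern the rates of estimation \cite{BNR,WY}. Recently, Balanov, Bendory and Edidin \cite{BBE} showed that, for parametric models of this kind with a weak signal, the information matrix of the generalized method of moments agrees with the Fisher information to leading order. We do not know of an earlier result which determines how many sample moments are sufficient for a nonparametric class of sums.

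\subsection{Our contributions}
We take $N$ independent copies of a sum of $n$ independent errors. The laws of the errors are unknown and may differ. They need only satisfy the two conditions of Definition~\ref{def:model}; no Gaussian component is assumed.

For $n,N\to\infty$ with $\ln N=o(n)$, we find how many sample moments are needed to carry all the information in the sample (Theorem~\ref{thm:threshold}). In particular, a fixed number $k\ge2$ is enough if and only if $N=o(n^{k-1})$. We show that the sample is then equivalent to a Gaussian observation of its cumulants (Corollary~\ref{cor:equiv}). This equivalence fails for $\ln N\ge 2n$.

For $\ln N\le n^{1/4}$, we give a necessary and sufficient condition for a fixed number $k$ of moments to suffice in a submodel (Theorem~\ref{thm:criterion}). It holds for infinitely divisible submodels whose canonical measures cross at most $k-2$ times (Theorem~\ref{thm:cross}). Thus four moments suffice for all VG laws with $a\ge n$, symmetric or not. In the symmetric case, when $N/a^2\to\infty$, the classic MME is locally asymptotically minimax for $1/a$, and the modified MME has efficiency $1/(12(\pi-3))\approx0.59$. When $N=O(a^2)$, no method estimates $a$ consistently in ratio (Theorem~\ref{thm:VG}). Finally, for bounded jumps we find the minimax rate for the canonical measure at time steps between $(\ln N)^4$ and $N$ (Theorem~\ref{thm:levy}).

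An Edgeworth expansion of fixed order only reaches sample sizes polynomial in $n$. To go further, we extend Richter's saddle point expansion \cite{Richter} to a complex disc of radius proportional to $\sqrt n$. This places all the laws near one exponential family with polynomial exponent, of the kind studied in \cite{BS}. We combine this with a central limit theorem in total variation for a growing number of sample cumulants.

\subsection{Organization of this article}
Section~\ref{sec2} treats the full nonparametric model. Section~\ref{sec3} treats submodels, including the VG family. Section~\ref{sec4} discusses limitations and open questions. All proofs are in Appendix~\ref{appendix}.

\section{Sufficiency of Sample Moments}\label{sec2}

Fix a number $B$, larger than a suitable absolute constant. Throughout, $c$ and $C$ are positive constants which depend only on $B$ and may change from line to line.

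\begin{defn}\label{def:model}
A centered random variable $\xi$ is an {\it elementary error} if
\begin{enumerate}
\item[(A1)] $\E[e^{|\xi|/B}]\le B$;
\item[(A2)] its law dominates $1/B$ times Lebesgue measure on some interval of length $1/B$.
\end{enumerate}
The model $\mathcal M_n$ consists of the laws of $m+s(\xi_1+\dots+\xi_n)$, where $m\in\R$, $s>0$, and $\xi_1,\dots,\xi_n$ are independent elementary errors.
\end{defn}

Condition (A2) is the Doeblin condition. It permits atoms and unbounded densities.

\begin{exm}\label{ex:VG}
A log-concave law with mean zero and variance one satisfies (A1) and (A2) with an absolute constant $B$; see \cite[Section 5]{LV}. By \eqref{eq:VG}, a VG variable with shape at least $1$ is a shifted difference of independent log-concave gamma variables, so it is log-concave. Hence $\mathcal M_n$ contains every VG law with $a\ge n$. It also contains every normal law.
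\end{exm}

\begin{exm}\label{ex:levy}
An infinitely divisible law with Gaussian variance $\sigma^2$ and L\'evy measure $\nu$ has {\it canonical measure} $\mu=\sigma^2\delta_0+x^2\nu(dx)$. Its cumulants are $\kappa_j=\int x^{j-2}\,d\mu$ for $j\ge2$. Suppose that $\int e^{\alpha|x|}\,d\mu\le1/\alpha$, and that $\nu$ dominates $\alpha$ times Lebesgue measure on an interval of length $\alpha$. Then the centered law is that of an elementary error, with $B$ depending only on $\alpha$.

Indeed, (A1) follows from the L\'evy--Khinchin formula. For (A2), split off a compound Poisson variable with rate $\alpha^2$ and uniform jumps on this interval. With probability bounded below, it has exactly one jump. By Chebyshev's inequality and the pigeonhole principle, the independent remainder falls in some interval of length $\alpha/2$ with probability bounded below. This gives (A2). Thus the increment of the corresponding L\'evy process over time $n$ has its law in $\mathcal M_n$.
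\end{exm}

Let $X_1,\dots,X_N$ be i.i.d.\ with law $P\in\mathcal M_n$, and let $\kappa_j=\kappa_j(P)$ be the cumulants of $P$. Let $T_k=(\hat\kappa_1,\dots,\hat\kappa_k)$ be the first $k$ cumulants of the empirical distribution. This is a one-to-one function of the first $k$ sample moments. Write $\mathcal L_P(T_k)$ for its law. For $\mathcal P\subseteq\mathcal M_n$, the loss of information is measured by Le Cam's {\it deficiency} \cite{LeCam}:
$$
\delta_k(\mathcal P,N):=\inf_{\mathsf R}\,\sup_{P\in\mathcal P}\,\TV\big(P^N,\ \mathsf R\,\mathcal L_P(T_k)\big).
$$
Here the infimum is over Markov kernels from $\R^k$ to $\R^N$, and $\TV$ is the supremum of the differences of probabilities of events. If $\delta_k\to0$, we call the first $k$ moments {\it asymptotically sufficient}. In that case, for losses bounded by a fixed constant, the risk of any procedure is matched up to $o(1)$, uniformly in $P$, by a randomized procedure which sees only these moments.

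\begin{thm}\label{thm:upper}
For all $N\ge1$ and $2\le k\le cn$,
$$
\delta_k(\mathcal M_n,N)\le\sqrt N\Big(\frac{Ck}{n}\Big)^{(k-1)/2}+\frac CN.
$$
\end{thm}

Next, we describe the law of $T_k$. Let $\Sigma_k(P)$ be the limiting covariance matrix of $\sqrt N\,T_k$ given by the delta method. Define two Gaussian laws on $\R^k$:
$$
\mathcal G_k(P):=\mathcal N_k\big((\kappa_1,\dots,\kappa_k),\ \Sigma_k(P)/N\big),\qquad
\mathcal G_k^0(P):=\bigotimes_{j=1}^k\mathcal N\big(\kappa_j,\ j!\,\kappa_2^j/N\big).
$$

\begin{thm}\label{thm:normal}
For all $P\in\mathcal M_n$, $N\ge1$ and $2\le k\le cn$,
$$
\TV\big(\mathcal L_P(T_k),\mathcal G_k(P)\big)\le\frac{C^k}{\sqrt N}+CNe^{-cn},\qquad
\TV\big(\mathcal G_k(P),\mathcal G_k^0(P)\big)\le\frac{Ck^2}{\sqrt n}.
$$
\end{thm}

From now on, limits are taken as $n\to\infty$ and $N=N(n)\to\infty$. Put
$$
k_*:=\frac{\ln N}{\ln(n/\ln N)}.
$$

\begin{thm}\label{thm:threshold}
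Assume $\ln N=o(n)$. Let $k=k(n)\ge2$, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $k-1\ge(1+\varepsilon)k_*$, then $\delta_k(\mathcal M_n,N)\to0$.
\item[(ii)] If $k-1\le(1-\varepsilon)k_*$, then $\liminf\delta_k(\mathcal M_n,N)\ge1/2$. In fact, there are infinitely divisible $P_\pm\in\mathcal M_n$ with $\TV(P_+^N,P_-^N)\to1$ and $\TV(\mathcal L_{P_+}(T_k),\mathcal L_{P_-}(T_k))\to0$.
\item[(iii)] If $k$ is fixed, then $\delta_k(\mathcal M_n,N)\to0$ if and only if $N=o(n^{k-1})$.
\end{enumerate}
\end{thm}

For example, the mean and variance suffice while $N=o(n)$. Adding the skewness extends this range to $N=o(n^2)$, and adding the kurtosis extends it to $N=o(n^3)$.

Two sequences of experiments are {\it asymptotically equivalent} if each can be turned into the other by a Markov kernel, with an error in total variation which tends to zero uniformly in $P$. For a fixed integer $k\ge2$, put
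\begin{equation}\label{eq:K}
K:=k+\lceil2k_*\rceil.
\end{equation}

\begin{cor}\label{cor:equiv}
If $\ln N=o(n)$, then $(P^N)_{P\in\mathcal M_n}$ is asymptotically equivalent to $(\mathcal G_K(P))_{P\in\mathcal M_n}$. If $\ln N\le n^{1/4}$, it is also asymptotically equivalent to $(\mathcal G_K^0(P))_{P\in\mathcal M_n}$. In both cases, the passage from the sample to the Gaussian experiment is given by $T_K$.
\end{cor}

\begin{rmk}\label{rmk:range}
Both equivalences fail if $\ln N\ge2n$. Take a compound Poisson process with rate one, uniform jumps and unknown drift. Its increment over time $n$ has an atom of mass $e^{-n}$. Ties in the sample then reveal the drift exactly, with probability tending to one. The Gaussian experiments cannot separate two sufficiently close drifts.
\end{rmk}

\section{Method of Moments in Submodels}\label{sec3}

Throughout this section, we assume
\begin{equation}\label{eq:range}
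n\to\infty,\qquad N\to\infty,\qquad\ln N\le n^{1/4}.
\end{equation}

\subsection{Main idea}
In a smaller model, fewer moments may suffice, because the low cumulants can determine the high ones. By Corollary~\ref{cor:equiv}, the natural scale for comparing cumulants is
$$
d_j(P,Q)^2:=\frac{N\,(\kappa_j(P)-\kappa_j(Q))^2}{j!\,\kappa_2(P)^j}.
$$

\begin{thm}\label{thm:criterion}
Assume \eqref{eq:range}. Fix $k\ge2$, define $K$ by \eqref{eq:K}, and let $\mathcal P_n\subseteq\mathcal M_n$ be nonempty. Then $\delta_k(\mathcal P_n,N)\to0$ if and only if, for all sequences $P,Q\in\mathcal P_n$,
\begin{equation}\label{eq:criterion}
\sum_{j=1}^kd_j(P,Q)^2=O(1)\quad\Longrightarrow\quad\sum_{j=k+1}^Kd_j(P,Q)^2\to0.
\end{equation}
In this case, $(P^N)_{P\in\mathcal P_n}$ is asymptotically equivalent to $(\mathcal G_k^0(P))_{P\in\mathcal P_n}$.
\end{thm}

\subsection{Infinitely divisible case}
Here \eqref{eq:criterion} can be checked by counting sign changes. We say that two measures $\mu,\mu'$ {\it cross at most $p$ times} if $\pi(x)(\mu-\mu')(dx)$ is a nonnegative measure for some nonzero real polynomial $\pi$ of degree at most $p$.

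\begin{thm}\label{thm:cross}
Assume \eqref{eq:range} and fix $k\ge2$. Let $\mathcal P_n\subseteq\mathcal M_n$ consist of infinitely divisible laws. If any two of their canonical measures cross at most $k-2$ times, then $\delta_k(\mathcal P_n,N)\to0$.
\end{thm}

\begin{exm}\label{ex:cross}
The VG law has L\'evy density $ae^{-\lambda_\pm|x|}/|x|$ for $\pm x>0$. Take two such densities, with $a\ge a'$. Their log-ratio is affine on each half-line and nonnegative at zero. So their difference is nonnegative on an interval and nonpositive outside it, and the canonical measures cross at most twice. For a VG law and a normal law, take $\pi(x)=x^2$. Hence $k=4$ works.

Similarly, $k=6$ works for the members of $\mathcal M_n$ in each of the following families. For sums of a VG variable and an independent normal variable, multiply the quadratic above by $x^2$. For Merton's jump diffusion, do the same, since two Gaussian curves cross at most twice. For the CGMY densities $ae^{-\lambda_\pm|x|}|x|^{-1-Y}$, the case $Y=Y'$ is as for VG. If $Y\ne Y'$, the log-ratio has at most two zeros on each half-line, and it has the same sign on both sides of zero.
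\end{exm}

\subsection{Variance-gamma case}
Let $\mathcal V_n$ consist of all VG laws with $a\ge n$ and all normal laws, for which we set $a=\infty$. In the symmetric case, the classic and modified estimators in \cite{FGS} are given by
$$
\frac1{\hat a}=\frac{\hat\kappa_4}{3\hat\kappa_2^2}\qquad\text{and}\qquad
L(\tilde a)=\frac12\ln\hat\kappa_2-\ln\Big(\frac1N\sum_{i=1}^N|X_i-\overline X|\Big),
$$
where $L(a)=\frac12\ln(\pi a/2)+\ln\Gamma(a)-\ln\Gamma(a+\frac12)$ is strictly decreasing.

\begin{thm}\label{thm:VG}
Assume \eqref{eq:range}. Then $\delta_4(\mathcal V_n,N)\to0$, and $(P^N)_{P\in\mathcal V_n}$ is asymptotically equivalent to $(\mathcal G_4^0(P))_{P\in\mathcal V_n}$. For the symmetric members of $\mathcal V_n$, the following hold.
\begin{enumerate}
\item[(i)] Uniformly, $\sqrt N(1/\hat a-1/a)\to_d\mathcal N(0,8/3)$.
\item[(ii)] Let $I_n\subseteq[0,1/n]$ be intervals with $\sqrt N\,|I_n|\to\infty$. For all estimators $\hat\gamma$ and all $M>0$, even if the mean and variance are known,
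$$
\liminf_{n\to\infty}\ \sup_{1/a\in I_n}\E\min\{N(\hat\gamma-1/a)^2,M\}\ge\E\min\{\tfrac83Z^2,M\},\qquad Z\sim\mathcal N(0,1).
$$
\item[(iii)] If $N=O(n^2)$, then no estimator $a^*$ satisfies $a^*/a\to1$ in probability under both $a=n$ and $a=2n$, with mean zero and variance one.
\item[(iv)] If $N/a^2\to\infty$, then $\tilde a$ exists with probability tending to one, and
$$
\sqrt N(1/\tilde a-1/a)\to_d\mathcal N\big(0,32(\pi-3)\big).
$$
\end{enumerate}
\end{thm}

\begin{rmk}
The constant in (i) is the leading term of the variance computed in \cite{FGS}, and the one in (iv) comes from the classical variance of Geary's ratio \cite{Geary}. What is added here is that no estimator can improve on (i). The ranking of the two estimators for large $a$ is the reverse of that in the simulations of \cite{FGS}. There is no contradiction, since the simulations reported there have $a\le3$.
\end{rmk}

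\subsection{Nonparametric case}
Let $\mathcal J$ be the set of probability measures on $[-1,1]$ which dominate Lebesgue measure on $[1/2,1]$. We observe $N$ increments, over time step $n$, of a centered L\'evy process whose canonical measure at time one is $\mu\in\mathcal J$. Let $W_1$ be the Wasserstein distance.

\begin{thm}\label{thm:levy}
Assume \eqref{eq:range} and $N\ge n$. There is an estimator $\hat\mu$, depending only on sample moments, for which
$$
\sup_{\mu\in\mathcal J}\mathbb P\Big(W_1(\hat\mu,\mu)>C\,\frac{\ln n}{\ln N}\Big)\to0.
$$
For every estimator $\mu^*$,
$$
\liminf_{n\to\infty}\ \sup_{\mu\in\mathcal J}\mathbb P\Big(W_1(\mu^*,\mu)\ge c\,\frac{\ln n}{\ln N}\Big)\ge\frac12.
$$
The lower bound holds already for compound Poisson processes. Thus, in this range, uniformly consistent estimation is possible if and only if $\ln n=o(\ln N)$.
\end{thm}

\section{Conclusion and Further Research}\label{sec4}

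For long sums of elementary errors and subexponential sample sizes, a small number of sample moments carries asymptotically all the information, and Theorem~\ref{thm:threshold} says how many. For the VG family in the range \eqref{eq:range}, the large variance of the classic MME is a property of the estimation problem itself.

Our constants are not numerical, so the results give no guidance for small shapes such as $a\le3$. We have not shown that the exponent $1/4$ in \eqref{eq:range} is optimal for the results of Section~\ref{sec3}. Some bound on $N$ is needed for Gaussian equivalence in general, by Remark~\ref{rmk:range}. We expect that none is needed for the VG family, but we have not proved this. It would also be useful to weaken (A1) to a polynomial moment condition, and to allow dependent errors.

\appendix

\section{Proofs}\label{appendix}

We use two standard inequalities. By the definition of deficiency, for $P,Q\in\mathcal P$,
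\begin{equation}\label{eq:two}
\TV(P^N,Q^N)\le\TV\big(\mathcal L_P(T_k),\mathcal L_Q(T_k)\big)+2\delta_k(\mathcal P,N).
\end{equation}
By Pinsker's inequality, with $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm,
\begin{equation}\label{eq:gauss}
\TV\big(\mathcal N(m_1,S_1),\mathcal N(m_2,S_2)\big)\le C|S_1^{-1/2}(m_1-m_2)|+C\|S_1^{-1/2}S_2S_1^{-1/2}-\mathrm{Id}\|_{\HS}.
\end{equation}

Since $2\le k\le cn$, we may assume that $n$ is large. When we work with a single $P\in\mathcal M_n$, we use the affine coordinate in which it has mean zero and variance one. Then $X=(\xi_1+\dots+\xi_n)/\sigma$, where $cn\le\sigma^2\le Cn$ by (A1) and (A2).

By (A1), each function $\ln\E[e^{z\xi_i}]$ is analytic with bounded third derivative in a fixed disc. So there is a constant $\rho>0$ such that $\Lambda(z):=\ln\E[e^{zX}]$ is analytic for $|z|\le2\rho\sqrt n$, and there
\begin{equation}\label{eq:cgf}
|\Lambda''(z)-1|\le C|z|/\sqrt n\le1/10.
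\end{equation}
By Cauchy's estimates, and by integrating \eqref{eq:cgf},
\begin{equation}\label{eq:cum}
|\kappa_j|/j!\le(C/\sqrt n)^{j-2}\quad(j\ge2),\qquad\E[e^{t|X|}]\le2e^{t^2}\quad(0\le t\le\rho\sqrt n).
\end{equation}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The next lemma is a complex version of Richter's theorem \cite{Richter}. The splitting in its first step is a familiar device; see \cite{BC}.

\begin{lemma}\label{lem:analytic}
There is a constant $r_0>0$ with the following property. For each standardized $P\in\mathcal M_n$ there is a function $h$, analytic for complex $|x|\le r_0\sqrt n$ and real for real $x$, such that
\begin{equation}\label{eq:h}
|h(x)|\le C(1+|x|^3)/\sqrt n.
\end{equation}
For every fixed $r\in(0,r_0]$ and large $n$, the measures $P$ and $\varphi(x)e^{h(x)}1_{\{|x|\le r\sqrt n\}}\,dx$ differ by at most $e^{-cn}$ in total variation norm, where $c$ also depends on $r$.
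\end{lemma}

\noindent\emph{Proof.} {\it Step 1.} Put $U=\rho\sqrt n$, and define the entire function
$$
p^*(x):=\frac1{2\pi i}\int_{-iU}^{iU}e^{\Lambda(z)-zx}\,dz.
$$
By (A2), we can generate each $\xi_i$ so that, with probability $B^{-2}$, it is drawn from a uniform law on an interval of length $1/B$. Let $\tilde P$ be the law of $X$ restricted to the event that this happens for at least $n/(2B^2)$ indices. By Hoeffding's inequality, the positive measure $P-\tilde P$ has mass at most $e^{-cn}$.

The Fourier transform of $\tilde P$ at $u$ is bounded by $|\sin v/v|^{n/(2B^2)}$, where $v=u/(2B\sigma)$. The integral of this bound over $|u|>U$ is at most $e^{-cn}$. For $|u|\le U$, the transform is within $e^{-cn}$ of $e^{\Lambda(iu)}$. By Fourier inversion, $\tilde P$ has a density within $e^{-cn}$ of $p^*$, uniformly on $\R$. Also, $P(|X|>r\sqrt n)\le2e^{-r^2n/4}$ for $r\le\rho$, by \eqref{eq:cum}. It remains to write $p^*=\varphi e^h$ in a complex disc.

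\smallskip

{\it Step 2.} Let $|x|\le r_0\sqrt n$, with $r_0\le\rho/100$. By \eqref{eq:cgf}, the map $z\mapsto x+z-\Lambda'(z)$ is a contraction of the disc $|z|\le2|x|$. Its fixed point $z_0$ solves $\Lambda'(z_0)=x$, depends analytically on $x$, and satisfies $|z_0-x|\le C|x|^2/\sqrt n$. Since $\Lambda(z)=z^2/2+O(|z|^3/\sqrt n)$, we get
\begin{equation}\label{eq:saddle}
\Lambda(z_0)-z_0x=-x^2/2+O(|x|^3/\sqrt n).
\end{equation}
Move the contour to the polygon through $-iU$, $z_0-iU$, $z_0+iU$ and $iU$. On the two short sides, $|z\mp iU|\le U/50$, so
$$
\operatorname{Re}(\Lambda(z)-zx)\le\tfrac12\operatorname{Re}z^2+\tfrac1{20}|z|^2+|z||x|\le-0.4\,U^2.
$$
On the other hand, $|\Lambda(z_0)-z_0x|\le5|x|^2\le U^2/1000$. On the long side,
$$
\Lambda(z_0+iu)-\Lambda(z_0)-iux=-\tfrac12u^2(1+\vartheta),\qquad|\vartheta|\le\min\{1/10,\ C(|x|+|u|)/\sqrt n\}.
$$
The exponential of this expression differs from $e^{-u^2/2}$ by at most $u^2|\vartheta|e^{-0.45u^2}$. Integrating, we obtain
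$$
p^*(x)=(2\pi)^{-1/2}e^{\Lambda(z_0)-z_0x}(1+\epsilon(x)),\qquad|\epsilon(x)|\le C(1+|x|)/\sqrt n.
$$
The function $\epsilon$ is analytic, and $|\epsilon|\le1/2$ if $r_0$ is small. Take $h=\Lambda(z_0)-z_0x+x^2/2+\ln(1+\epsilon)$. Then \eqref{eq:h} follows from \eqref{eq:saddle}. For real $x$, both $z_0$ and $p^*(x)$ are real, and hence so is $h(x)$. \hfill$\Box$

\vspace{3mm}

Let $h_k$ be the Taylor polynomial of $h$ at zero, of degree $k\ge2$. Apply Cauchy's estimates to \eqref{eq:h}, on the circle of radius $r_0\sqrt n$ about zero and on the circle of radius $1+|x|$ about $x$. They show that we can fix a small constant $r>0$ such that, on $I:=[-r\sqrt n,r\sqrt n]$,
\begin{equation}\label{eq:taylor}
|h-h_k|\le Cn\Big(\frac{|x|}{r_0\sqrt n}\Big)^{k+1}\le\frac{x^2}8,\qquad|h|\le1+\frac{x^2}8,\qquad|h''|\le\frac{C(1+|x|)}{\sqrt n}\le\frac14.
\end{equation}

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:upper}.} We may assume that the claimed bound is less than one. By \eqref{eq:taylor},
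$$
\int_I(e^{h/2}-e^{h_k/2})^2\varphi\,dx\le\frac{Cn^2}{(r_0^2n)^{k+1}}\int_\R x^{2k+2}e^{-x^2/4}\,dx\le\Big(\frac{Ck}n\Big)^{k-1}.
$$
If $k/n$ is below a small constant, then $(k/n)^{k-1}$ exceeds each of the exponentially small errors in this proof. Let $Q$ be the probability law with density proportional to $\varphi e^{h_k}1_I$. By Lemma~\ref{lem:analytic}, the squared Hellinger distance between $P$ and $Q$ is at most $(Ck/n)^{k-1}$; normalization at most doubles the distance. Since squared Hellinger distance is subadditive over products,
\begin{equation}\label{eq:PQ}
\TV(P^N,Q^N)\le\sqrt N(Ck/n)^{(k-1)/2}.
\end{equation}

In the original coordinate, the interval $I$ depends on $P$. To remove this dependence, consider the events
$$
E_0:=\Big\{\max_i|X_i-\overline X|\le\tfrac r4\sqrt{n\hat\kappa_2}\Big\},\qquad E_P:=\big\{|\overline X|\le1,\ \tfrac14\le\hat\kappa_2\le4\big\}.
$$
The event $E_0$ is affine invariant, so it does not depend on $P$. The event $E_P$ is determined by $P$ and $T_k$. By Chebyshev's inequality and \eqref{eq:cum},
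\begin{equation}\label{eq:events}
P^N(E_0\cap E_P)\ge1-C/N-Ne^{-cn}.
\end{equation}
On $E_0\cap E_P$, all observations lie in $I$. So, in the original coordinate, the law $Q^N$ conditioned on this event has a density of the form $g_P(T_k)1_{E_0}$.

By the factorization theorem, $T_k$ is sufficient for this family of conditioned laws, and a single kernel $\mathsf R$ recovers each of them from its law of $T_k$ \cite[Section 2.6]{LR}. Therefore $\delta_k$ is at most twice the supremum of the distances between $P^N$ and the conditioned law. Now use \eqref{eq:PQ} and \eqref{eq:events}. \hfill$\Box$

\vspace{3mm}

The next lemma combines Stein's equation with integration by parts, in the manner of \cite{NP}.

\begin{lemma}\label{lem:clt}
Let $X_1,\dots,X_N$ be i.i.d.\ with density $q=e^{-V}$, where $V\in C^2(\R)$, $1/2\le V''\le2$ and $|V'(0)|\le1$. Let $f:\R\to\R^k$ be a $C^2$ function such that $f(X_1)$ has mean zero and identity covariance, and $|f|,|f'|,|f''|\le C_1^ke^{\sqrt k|x|}$. Then the law of $W:=N^{-1/2}\sum_if(X_i)$ is within $C_2^k/\sqrt N$ of $\mathcal N_k(0,\mathrm{Id})$ in total variation, where $C_2$ depends only on $C_1$.
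\end{lemma}

\noindent\emph{Proof.} In this proof, constants depend on $C_1$. Call a function {\it moderate} if it is bounded by $C^ke^{C\sqrt k|x|}$. Since $q\le Ce^{|x|-x^2/4}$, such a function has norm at most $C^k$ in $L^2(q)$. Define
$$
u(x):=\frac1{q(x)}\int_x^\infty fq=-\frac1{q(x)}\int_{-\infty}^xfq.
$$
For $x,s\ge0$ we have $q(x+s)/q(x)\le e^{s-s^2/4}$, and a symmetric bound holds for $x\le0$. Hence $u$ is moderate. So are $u'=V'u-f$, the matrix $\tau:=u\,(f')^T$, and $\tau'$. Integration by parts gives $\E[\tau(X_1)]=\mathrm{Id}$.

Define the random matrix $H:=N^{-1}\sum_i\tau(X_i)$ and the operators $\mathcal D_j:=N^{-1/2}\sum_iu_j(X_i)\,\partial/\partial X_i$. Then
\begin{equation}\label{eq:malliavin}
\mathcal D_jW_l=H_{jl},\qquad\E\|H-\mathrm{Id}\|_{\HS}^2\le C^k/N,\qquad\E\|\mathcal D_jH\|_{\HS}\le C^k/\sqrt N.
\end{equation}
Since $(uq)'=-fq$, we have $\E[\mathcal D_jG]=\E[W_jG]$ for every bounded $C^1$ function $G$ of the sample for which the terms of $\mathcal D_jG$ are integrable.

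Let $\zeta\in[0,1]$ be a fixed smooth function of $\|H-\mathrm{Id}\|_{\HS}$ which equals one below $1/4$ and zero above $1/2$. Put $A:=\zeta H^{-1}$, with $A=0$ when $\zeta=0$. The entries of $A$ have bounded partial derivatives in $H$. For a smooth bounded vector field $v$ with bounded derivatives,
$$
\E[\zeta\operatorname{div}v(W)]=\sum_{j,l}\E\big[A_{lj}\,\mathcal D_j(v_l(W))\big]=\E[v(W)\cdot AW]-\sum_{j,l}\E[v_l(W)\,\mathcal D_jA_{lj}].
$$
We have $|(A-\zeta\,\mathrm{Id})W|\le2\|H-\mathrm{Id}\|_{\HS}|W|$ and $\E|W|^2=k$. So \eqref{eq:malliavin} gives
\begin{equation}\label{eq:stein}
\big|\E[\zeta\,(\operatorname{div}v(W)-W\cdot v(W))]\big|\le\sup|v|\cdot C^k/\sqrt N.
\end{equation}

Take $F\in C_c^\infty(\R^k)$ with $0\le F\le1$, and let $Z\sim\mathcal N_k(0,\mathrm{Id})$. Let $(\mathsf P_t)$ be the Ornstein--Uhlenbeck semigroup. The field $v=-\int_0^\infty\nabla\mathsf P_tF\,dt$ solves $\operatorname{div}v(w)-w\cdot v(w)=F(w)-\E[F(Z)]$. It satisfies $|v|\le\int_0^\infty e^{-t}(1-e^{-2t})^{-1/2}\,dt=\pi/2$. Combining \eqref{eq:stein} with $\E[1-\zeta]\le C^k/N$, we get $|\E[F(W)]-\E[F(Z)]|\le C^k/\sqrt N$. Taking the supremum over $F$ completes the proof. \hfill$\Box$

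\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:normal}.} Both distances are affine invariant, so we standardize $P$.

\smallskip

{\it Step 1: a smooth density.} Extend $h$ from $I$ to $\R$ by its second-order Taylor polynomials at the two endpoints. Add a constant to obtain a function $\tilde h$ for which $q:=\varphi e^{\tilde h}$ is a probability density. By Lemma~\ref{lem:analytic} and \eqref{eq:taylor}, this constant is $O(e^{-cn})$, and $\TV(P,q)\le e^{-cn}$. Moreover, $|\tilde h(0)|+|\tilde h'(0)|\le C/\sqrt n$ and $|\tilde h''|\le\min\{1/4,\,C(1+|x|)/\sqrt n\}$. Thus $q$ satisfies the assumptions of Lemma~\ref{lem:clt}, and on $\R$,
\begin{equation}\label{eq:htilde}
|\tilde h(x)|\le\min\{1+x^2/4,\ C(1+|x|^3)/\sqrt n\}.
\end{equation}

\smallskip

{\it Step 2: Hermite moments.} Define the orthonormal Hermite polynomials $e_j$ by
\begin{equation}\label{eq:gen}
e^{zx-z^2/2}=\sum_{j\ge0}e_j(x)\frac{z^j}{\sqrt{j!}}.
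\end{equation}
Cauchy's estimate on $|z|=\sqrt j$ gives $|e_j(x)|\le e^{j/2+\sqrt j|x|}$. Also, $e_j'=\sqrt j\,e_{j-1}$. Let $f$ be a polynomial of degree at most $k$ with $\int f^2\varphi=1$. Then $f^2\le(k+1)e^{k+2\sqrt k|x|}$. So, for an absolute constant $D$,
\begin{equation}\label{eq:tail}
\int_{|x|>D\sqrt k}f^2\,(1+|x|^3)e^{-x^2/4}\,dx\le\frac12.
\end{equation}
For $|x|\le D\sqrt k$ we have $q\ge C^{-k}\varphi$, by \eqref{eq:htilde}. Hence $\int f^2q\ge C^{-k}$. With $\mathbf e=(e_1,\dots,e_k)$, it follows that the eigenvalues of $\Cov_q(\mathbf e)$ lie in $[C^{-k},C^k]$.

By \eqref{eq:cum} and \eqref{eq:htilde}, the fourth moment of $|\mathbf e|$ is at most $C^k$ under both $P$ and $q$. By the Cauchy--Schwarz inequality, the means and covariances of $\mathbf e$ under these two laws differ by at most $C^ke^{-cn}$. If $k/n$ is below a small constant, the exponential absorbs the factors $C^k$. In particular, the eigenvalues of $\Cov_P(\mathbf e)$ also lie in $[C^{-k},C^k]$.

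Put $Y:=N^{-1}\sum_i\mathbf e(X_i)$ and $y:=\E_P[Y]$. Replace $P^N$ by $q^N$, apply Lemma~\ref{lem:clt} to the standardized version of $\mathbf e$, and return to the mean and covariance under $P$ using \eqref{eq:gauss}. We get
\begin{equation}\label{eq:hermiteclt}
\TV\big(\mathcal L_P(\sqrt N(Y-y)),\ \mathcal N_k(0,\Cov_P(\mathbf e))\big)\le C^k/\sqrt N+CNe^{-cn}.
\end{equation}

\smallskip

{\it Step 3: cumulants.} Work in the algebra of polynomials in $z$ modulo $z^{k+1}$, with orthonormal basis $z^j/\sqrt{j!}$. Identify $\R^k$ with the polynomials without constant term. Multiplication by $z$ has operator norm $\sqrt k$. By the Cauchy--Schwarz inequality, multiplication by any element $s$ has norm at most $e^{k/2}|s|$.

Let $g:=\sum_{j=3}^k\kappa_jz^j/j!$. By \eqref{eq:cum}, multiplication by $g$ has norm at most
\begin{equation}\label{eq:g}
\sum_{j\ge3}(C/\sqrt n)^{j-2}k^{j/2}\le Ck^{3/2}/\sqrt n\le k.
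\end{equation}
Let $J$ be multiplication by $e^{-g}$. Then $J$ and $J^{-1}$ have norm at most $e^k$.

By \eqref{eq:gen}, we have $1+y=e^g$ and $\sum_{j\le k}\hat\kappa_jz^j/j!=z^2/2+\ln(1+Y)$. Hence the vector $S$ with coordinates $\sqrt N(\hat\kappa_j-\kappa_j)/\sqrt{j!}$ satisfies
$$
\Psi(S)=\sqrt N\,J(Y-y),\qquad\text{where}\quad\Psi(s):=\sqrt N\big(e^{s/\sqrt N}-1\big).
$$
In these coordinates, the delta method covariance matrix $\Sigma_k(P)$ becomes
\begin{equation}\label{eq:Sigma}
\Sigma:=J\Cov_P(\mathbf e)J^T,\qquad C^{-k}\,\mathrm{Id}\le\Sigma\le C^k\,\mathrm{Id}.
\end{equation}

Let $\gamma$ be the density of $\mathcal N_k(0,\Sigma)$. The $j$th coordinate of $\Psi(s)$ is $s_j$ plus a polynomial in $s_1,\dots,s_{j-1}$. So $\Psi$ is a bijection which preserves volume. By \eqref{eq:hermiteclt}, the law of $S$ is within $C^k/\sqrt N+CNe^{-cn}$ of the law with density $\gamma\circ\Psi$.

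If $e^{k/2}|s|\le\sqrt N$, then $|\Psi(s)-s|\le e^{k/2}|s|^2/\sqrt N$, and therefore $|\ln\gamma(\Psi(s))-\ln\gamma(s)|\le C^k|s|^3/\sqrt N$. The remaining $s$ have $\gamma$-probability at most $C^k/\sqrt N$, by Markov's inequality. Thus $\int(\gamma-\gamma\circ\Psi)_+\le C^k/\sqrt N$. This proves the first inequality.

\smallskip

{\it Step 4: the diagonal form.} We may assume $k^2\le\sqrt n$. Let $f$ be as in Step 2. We use $|q-\varphi|\le\varphi|\tilde h|e^{|\tilde h|}$, splitting the line at $|x|=D\sqrt k$. Then \eqref{eq:htilde} and \eqref{eq:tail} give $\int f^2|q-\varphi|\le Ck^{3/2}/\sqrt n$. This includes $f=1$, so the same bound holds for $\int|f||q-\varphi|$.

Hence $\Cov_q(\mathbf e)$, and therefore $\Cov_P(\mathbf e)$, is within $Ck^{3/2}/\sqrt n$ of the identity in operator norm. So is $J$, by \eqref{eq:g}. Thus $\|\Sigma-\mathrm{Id}\|_{\HS}\le Ck^2/\sqrt n$, and \eqref{eq:gauss} gives the second inequality. \hfill$\Box$

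\vspace{3mm}

For the lower bounds, we use the Chebyshev polynomials $U_p$ of the second kind. The polynomial $U_p$ has $p$ zeros in $(-1,1)$, and it is classical \cite[Chapter 3]{DL} that
\begin{equation}\label{eq:cheb}
\int_{-1}^1t^l\sgn U_p(t)\,dt=0\quad(0\le l<p),\qquad\int_{-1}^1t^p\sgn U_p(t)\,dt=2^{1-p}.
\end{equation}

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:threshold}.} Note that $k_*=o(\ln N)$.

\smallskip

{\it Step 1: sufficiency.} Since $\delta_k$ is nonincreasing in $k$, for (i) we may take $k=1+\lceil(1+\varepsilon)k_*\rceil$. Then $Ck\le\ln N$ for large $n$, and Theorem~\ref{thm:upper} gives $\delta_k\le N^{-\varepsilon/2}+C/N$. The same theorem gives the ``if'' part of (iii).

\smallskip

{\it Step 2: two laws.} In the remaining cases $k=o(\ln N)$, so $C^k=N^{o(1)}$. Put
$$
\theta:=\min\big\{N^{-1/4},\ \tfrac12(k/n)^{(k-1)/2}\big\},\qquad\eta:=\theta\,(n/k)^{(k-1)/2}\le\tfrac12.
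$$
On $(0,\infty)$, define the probability measures
$$
\mu_\pm(dx):=\big[e^{-x}\pm\eta e^{-k}\sgn U_{k-1}(2x/k-1)\,1_{[0,k]}(x)\big]\,dx.
$$
Take the centered L\'evy processes with these canonical measures. Let $P_\pm$ be their laws at time $n$, divided by $\sqrt n$. These laws belong to $\mathcal M_n$ by Example~\ref{ex:levy}, and their cumulants are $n^{1-j/2}\int x^{j-2}\,d\mu_\pm$ for $j\ge2$.

Put $\Delta_j:=|\kappa_j(P_+)-\kappa_j(P_-)|/\sqrt{j!}$. By \eqref{eq:cheb}, $\Delta_j=0$ for $j\le k$. By \eqref{eq:cheb} and Stirling's formula,
\begin{equation}\label{eq:Delta}
\Delta_{k+1}=\frac{8\eta\,(k/4e)^k}{n^{(k-1)/2}\sqrt{(k+1)!}}\ge C^{-k}\theta,\qquad
\Delta_j\le\frac{2\eta\,k^{j-1}}{n^{j/2-1}\sqrt{j!}}\le C^k\theta\quad(k<j\le2k).
\end{equation}

\smallskip

{\it Step 3: $k$ moments do not separate them.} Use the algebra from the proof of Theorem~\ref{thm:normal}, with $2k$ in place of $k$. The vectors of expectations of $(e_1,\dots,e_{2k})$ under $P_\pm$ differ by $e^{g_-}(e^{g_+-g_-}-1)$. This has norm at most $C^k\theta$, by \eqref{eq:g}, \eqref{eq:Delta} and $C^k\theta\to0$.

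For $i,j\le k$, the product $e_ie_j$ is a combination of $e_0,\dots,e_{2k}$ whose coefficient vector has norm $\|e_ie_j\|_{L^2(\varphi)}\le C^k$. So the two matrices $\Cov_{P_\pm}(e_1,\dots,e_k)$ differ by at most $C^k\theta$. At order $k$, the operator $J$ is the same for both laws. By \eqref{eq:Sigma} and \eqref{eq:gauss}, $\TV(\mathcal G_k(P_+),\mathcal G_k(P_-))\le C^k\theta\to0$. By Theorem~\ref{thm:normal}, the distance between the two laws of $T_k$ tends to zero.

\smallskip

{\it Step 4: the next moment does.} Apply Theorem~\ref{thm:normal} at order $k+1$. Under $P_\pm$, the statistic $\sqrt N\,\hat\kappa_{k+1}/\sqrt{(k+1)!}$ is within $o(1)$ in total variation of a normal law with variance at most $C^k$. The two means differ by at least $C^{-k}\sqrt N\theta$.

In case (ii), the function $x\ln(n/x)$ is increasing up to $k_*$, and $\ln(n/k_*)\sim\ln(n/\ln N)$. Hence $(k-1)\ln(n/k)\le(1-\varepsilon+o(1))\ln N$, and $\sqrt N\theta\ge N^{\varepsilon/4}$ for large $n$. Thus $\TV(P_+^N,P_-^N)\to1$.

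In case (iii), suppose $N/n^{k-1}$ does not tend to zero. Along a subsequence, $\sqrt N\theta$ is bounded away from zero, and hence so is $\TV(P_+^N,P_-^N)$. In both cases, \eqref{eq:two} completes the proof. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Corollary~\ref{cor:equiv}.} By Theorem~\ref{thm:threshold}(i), $\delta_K\to0$. Since $K=o(\ln N)$, the first bound in Theorem~\ref{thm:normal} tends to zero at order $K$. If $\ln N\le n^{1/4}$, then $k_*\le\frac43\ln N/\ln n$. So $K=o(n^{1/4})$, and the second bound also tends to zero. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:criterion}.} If $d_2(P,Q)=O(1)$, then $\kappa_2(Q)/\kappa_2(P)=1+O(N^{-1/2})$. By \eqref{eq:gauss}, replacing the variances in $\mathcal G_K^0(Q)$ by those in $\mathcal G_K^0(P)$ changes this law by $O(K^{3/2}/\sqrt N)=o(1)$. So, for any set $\mathcal S$ of coordinates, the distance between the $\mathcal S$-marginals of $\mathcal G_K^0(P)$ and $\mathcal G_K^0(Q)$ is
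\begin{equation}\label{eq:dist}
2\Phi\Big(\frac12\Big[\sum_{j\in\mathcal S}d_j(P,Q)^2\Big]^{1/2}\Big)-1+o(1).
\end{equation}

Suppose \eqref{eq:criterion} fails. Along a subsequence, $\sum_{j\le k}d_j^2\to s_1^2$ and $\sum_{j\le K}d_j^2\to s_2^2$, with $0\le s_1<s_2\le\infty$. The distance between $P^N$ and $Q^N$ is at least that between their laws of $T_K$. By Theorem~\ref{thm:normal}, \eqref{eq:two} and \eqref{eq:dist}, we get $\limsup\delta_k\ge\Phi(s_2/2)-\Phi(s_1/2)>0$.

Now suppose \eqref{eq:criterion} holds. Let $(Z_1,\dots,Z_K)$ have law $\mathcal G_K^0(P)$. By Corollary~\ref{cor:equiv}, it is enough to simulate this vector from $(Z_1,\dots,Z_k)$, with error $o(1)$ uniformly in $P\in\mathcal P_n$. When $Z_2>0$, choose $\hat P\in\mathcal P_n$ which minimizes
$$
R(Q):=N\sum_{j\le k}\frac{(Z_j-\kappa_j(Q))^2}{j!\,Z_2^j}
$$
to within $1$. This can be done measurably, using a countable subset of $\mathcal P_n$ with dense cumulant vectors. When $Z_2\le0$, let $\hat P$ be a fixed member.

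Uniformly in $P$, the variable $R(P)$ is bounded in probability, and $Z_2/\kappa_2(P)\to1$ in probability. By the triangle inequality, $\sum_{j\le k}d_j(P,\hat P)^2$ is bounded in probability. Since \eqref{eq:criterion} holds for all sequences, $\sum_{j=k+1}^Kd_j(P,\hat P)^2\to0$ in probability, uniformly in $P$.

Draw the last $K-k$ coordinates from the corresponding marginal of $\mathcal G_K^0(\hat P)$. Under $\mathcal G_K^0(P)$, these coordinates are independent of the first $k$. So the error is the expected distance between the two marginals, and it tends to zero by \eqref{eq:dist}. The last assertion of the theorem follows from Theorem~\ref{thm:normal}. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:cross}.} We verify \eqref{eq:criterion} by interpolating at the sign changes, a standard device in moment problems \cite{KS}. Take $P,Q\in\mathcal P_n$ with $\sum_{j\le k}d_j^2=O(1)$. Rescale both laws by the same factor so that $\kappa_2(P)=1$. Then $\kappa_2(Q)\to1$. Let $\Delta$ be the difference of the canonical measures, and put $p=k-2$. Then
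$$
m_l:=\int x^l\,d\Delta=\kappa_{l+2}(P)-\kappa_{l+2}(Q),\qquad\max_{l\le p}|m_l|=O(N^{-1/2}).
$$

By \eqref{eq:cum}, the moment of even order $l$ of either canonical measure is at most $2(l+2)!\,(C/\sqrt n)^l$. Summing the series for $\cosh$, we get $\int e^{2c_1\sqrt n|x|}\,d|\Delta|\le C$ for a constant $c_1>0$. Put $\beta:=\ln N/(c_1\sqrt n)$, which tends to zero. Let $m_l^0$ be the moments of the restriction of $\Delta$ to $[-\beta,\beta]$. For $l\le K$ and large $n$, we have $|x|^l\le e^{c_1\sqrt n|x|}$ for all $x$. Hence
\begin{equation}\label{eq:trunc}
|m_l-m_l^0|\le Ce^{-c_1\sqrt n\beta}=C/N.
\end{equation}

Remove from the crossing polynomial those irreducible factors which do not vanish on $[-\beta,\beta]$. We obtain $\pi(x)=(x-x_1)\cdots(x-x_s)$, with $s\le p$ and $|x_i|\le\beta$, such that $\pi\,d\Delta$ has constant sign on $[-\beta,\beta]$. For $l>p$, Newton's interpolation formula gives
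$$
x^l=\sum_{i=0}^{s-1}b_i\,(x-x_1)\cdots(x-x_i)+b_s(x)\,\pi(x).
$$
Here $b_i$ is a divided difference of $x^l$ of order $i$. So $|b_i|\le\binom li\beta^{l-i}$ for $i\le s$ and $|x|\le\beta$.

Once $\beta\le1$, the absolute values of the coefficients of $(x-x_1)\cdots(x-x_i)$ sum to at most $2^i$. Integrate Newton's formula against $\Delta$ over $[-\beta,\beta]$, using the constant sign of $\pi\,d\Delta$ for the last term. We get
$$
|m_l^0|\le\sum_{i=0}^s\binom li\beta^{l-i}2^i\,\max_{j\le p}|m_j^0|\le3^l\beta\,\max_{j\le p}|m_j^0|.
$$
Together with \eqref{eq:trunc}, this gives
$$
\sum_{j=k+1}^Kd_j^2=N\sum_{l=p+1}^{K-2}\frac{m_l^2}{(l+2)!}=O(\beta^2+1/N)\to0.
$$
Theorem~\ref{thm:criterion} completes the proof. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:VG}.} Sufficiency and equivalence follow from Examples~\ref{ex:VG} and~\ref{ex:cross} and Theorems~\ref{thm:criterion} and~\ref{thm:cross}. For the rest, take a symmetric law with mean zero and variance one. Then $\kappa_3=0$ and $\kappa_4=3/a$.

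(i) By Theorem~\ref{thm:normal}, uniformly, $\sqrt N(\hat\kappa_4-3/a)\to_d\mathcal N(0,24)$ and $\hat\kappa_2=1+O_p(N^{-1/2})$. Since $1/a\le1/n\to0$, the claim follows from the Slutsky theorem.

(ii) In $\mathcal G_4^0$, only the fourth coordinate depends on $a$. One third of it has law $\mathcal N(1/a,8/(3N))$. This is a Gaussian location problem on an interval whose length, in standard deviations, tends to infinity. By Anderson's lemma, its Bayes risk under the uniform prior tends to $\E\min\{\frac83Z^2,M\}$. The loss is bounded, so the bound transfers to the sample by asymptotic equivalence.

(iii) For these two laws, $d_1=d_2=d_3=0$ and $d_4^2=3N/(32n^2)=O(1)$. By asymptotic equivalence, the distance between the two laws of the sample is bounded away from one. An estimator as in the statement would give a test whose two error probabilities tend to zero, which is impossible.

(iv) We have $0\le|x-t|-|x|+t\sgn x\le2|t|\,1_{\{|x|\le|t|\}}$. The densities are symmetric and uniformly bounded, being log-concave with variance one. Hence replacing $|X_i-\overline X|$ by $|X_i|$ changes their average by $O_p(1/N)$. Replacing $\hat\kappa_2$ by the average of $X_i^2$ also changes it by $O_p(1/N)$.

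All absolute moments converge to those of $Z\sim\mathcal N(0,1)$. Let $\hat L$ be the right-hand side of the equation for $\tilde a$. By Lyapunov's theorem and the delta method, $\sqrt N(\hat L-L(a))$ is asymptotically normal with mean zero and variance
$$
\operatorname{Var}\big(Z^2/2-\sqrt{\pi/2}\,|Z|\big)=(\pi-3)/2.
$$
The asymptotic expansion of the digamma function gives $L'(a)\sim-1/(8a^2)$. Thus, as a function of $1/a$, the function $L$ is continuously differentiable up to zero, with derivative $1/8$ there. Since $\sqrt N/a\to\infty$, we have $\hat L>L(\infty)$ with probability tending to one. The mean value theorem now gives the limiting variance $64(\pi-3)/2$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:levy}.} By Example~\ref{ex:levy}, the law of an increment lies in $\mathcal M_n$. Its cumulants are $\kappa_{l+2}=n\int x^l\,d\mu$. We pass from moments to the Wasserstein distance as in \cite{KV,WY}.

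Put $p:=\lfloor\ln N/(4\ln n)\rfloor$, and apply Theorem~\ref{thm:normal} at order $p+2$. For $l\le p$, the estimator $\hat\kappa_{l+2}/n$ of $\int x^l\,d\mu$ has, in the Gaussian approximation, variance
$$
(l+2)!\,n^l/N\le2n^{2p}/N\le2N^{-1/2}.
$$
So, with probability tending to one uniformly in $\mu$, all these estimators are within $N^{-1/8}$ of their targets. Fix a countable dense set of probability measures on $[-1,1]$. Let $\hat\mu$ be its first member whose moments up to order $p$ are within $2N^{-1/8}$ of the estimates, or a fixed member if there is none.

Let $f$ be a $1$-Lipschitz function on $[-1,1]$ with $f(0)=0$. By Jackson's theorem \cite[Chapter 7]{DL}, it is within $C/(p+1)$ of a polynomial of degree at most $p$. This polynomial is bounded by $C$ on $[-1,1]$. Expanding it in Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C^{p+1}=N^{o(1)}$. By Kantorovich duality, on the event above,
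$$
W_1(\hat\mu,\mu)\le\frac C{p+1}+N^{-1/8+o(1)}\le C\,\frac{\ln n}{\ln N}.
$$

For the lower bound, take $K$ from \eqref{eq:K} with $k=2$. Since $N\ge n$, we have $K\le C\ln N/\ln n$. Let $\mu_\pm$ have densities $2\pm\sgn U_K(4x-3)$ on $[1/2,1]$. They belong to $\mathcal J$ and define compensated compound Poisson processes. By \eqref{eq:cheb}, the first $K$ cumulants of these processes agree. By Corollary~\ref{cor:equiv}, the distance between the two laws of the sample tends to zero.

The difference of the distribution functions of $\mu_\pm$ has $K+1$ linear pieces on $[1/2,1]$, with slopes $\pm2$. The integral of its absolute value over a piece of length $t$ is at least $t^2/2$. Hence $W_1(\mu_+,\mu_-)\ge1/(8(K+1))$. No estimate can be closer than half this distance to both measures, and the lower bound follows. \hfill$\Box$

\end{document}
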